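# Non-Uniform Gradient Compression: Short Proofs and a Corrected Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DAGC algorithm of Lu et al. rests on a convergence theorem for error-feedback SGD with worker-dependent compression ratios, and on a formula for the best ratios under a fixed budget. We give one short, self-contained proof of the convergence theorem for non-convex, convex and strongly convex objectives. The proof looks at the algorithm only at its random output time, which replaces the usual recursions by two scalar inequalities. It also removes a factor $\sqrt n$ from the compression terms. Two convergence statements need small repairs, and we show that both are necessary. The published formula for the best ratios is false in general. We derive the true minimizer, together with the valid part of that formula, from a single AM–GM estimate.**

***Index Terms*—Distributed Machine Learning, Non-IID, Error Feedback, Gradient Compression**

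## I. Introduction

Workers that hold unequal amounts of data need not compress their gradients equally. Lu et al. [1] study $n$ workers with training weights $p_i$ and compression ratios $\delta_i$. Their main result has two parts. Theorems 1–3 of [1] bound the number of iterations in terms of

$$\Phi(\delta)=\sum_{i=1}^n\frac{p_i}{\sqrt{\delta_i\,\delta_{\min}}},$$

and Theorem 4 of [1] concerns the minimum of $\Phi$ when $\sum_i\delta_i$ is fixed.

Their convergence proof follows Stich [3]. It imports two descent inequalities and an error recursion, combines them into two Lyapunov functions with tuned coefficients, and finishes with two summation lemmas from [3]. Their allocation argument uses Lagrange multipliers, a one-variable minimization and a case split. It leaves $n$ candidates to compare.

Most of this machinery can be avoided. The output is an iterate taken at a random time $k$, and the distribution of $k$ is easy to compare with that of $k+1$. This comparison turns the error recursion into a quadratic inequality for one number. It does the same job for the descent step, which we carry out once for all three function classes.

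Our contributions are the following.

- We prove the three convergence rates without a coupled Lyapunov function, an unrolled recursion or a summation lemma. The factor $\sqrt n\,\Phi$ improves to $\Psi=\sum_i p_i/\delta_i\le\Phi$.
- We show that three statements of [1] are false as printed. Theorem 1 must measure the gradient norm. Theorem 3 needs an additive term $1/\delta_{\min}$, although it holds as printed for all sufficiently small $\epsilon$. Theorem 4 gives the wrong minimum.
- We minimize $\Phi$ exactly, without differentiation or a comparison of candidates, and determine when the printed formula is correct.

Sec. II fixes the setting and Sec. III gives the counterexamples. Sec. IV states and proves the theorems. Sec. V discusses earlier work and Sec. VI concludes.

## II. Preliminaries

**Distributed ML:** The objective is $f=\sum_i p_if_i$ on $\mathbb R^d$, where $p_1\ge\dots\ge p_n\ge0$ and $\sum_ip_i=1$. Its minimum is $f^*=f(x_*)$.

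**Relative compressors:** For $0<\delta\le1$, a possibly random map $C_\delta$ is a relative compressor if $\mathbb E\|C_\delta(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. Each call uses fresh randomness.

**D-EF-SGD:** Algorithm 1 of [1] starts from $x_0$ and $e_0^i=0$. With stochastic gradients $g_t^i$ and stepsize $\gamma>0$, it sets

$$\Delta_t^i=C_{\delta_i}(e_t^i+g_t^i),\qquad e_{t+1}^i=e_t^i+g_t^i-\Delta_t^i,\qquad x_{t+1}=x_t-\gamma\sum_ip_i\Delta_t^i. \tag{1}$$

**Output:** Let $\mu$ be the strong convexity parameter, with $\mu=0$ in the convex and non-convex cases. Put

$$a=\min\Big\{\frac{\mu\gamma}2,\frac{\delta_{\min}}4\Big\},\qquad w_t=(1-a)^{-t},\qquad W=\sum_{t=0}^{T-1}w_t .$$

As in [1], the output is $x_{\rm out}=x_k$, where $k$ is independent of the run and $\Pr(k=t)=w_t/W$ for $0\le t<T$. For $\mu=0$, the index $k$ is uniform.

**Allocations:** In the allocation problem, $n\ge2$ and $p_n>0$. An *allocation* is a positive vector $\delta$ with $\sum_i\delta_i=B:=n\bar\delta$. As in [1], this problem does not impose $\delta_i\le1$, which is automatic if $B\le1$. Let $\mathcal S_j$ be the set of allocations with $\delta_j=\delta_{\min}$, and put

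$$m_j=\min_{i\ne j}p_i,\qquad Q_j=\sum_{i\ne j}(p_i/m_j)^{2/3}.$$

The two cases of [1, Theorem 4] together assert that, on $\mathcal S_j$,

$$\Phi(\delta)\ge\frac{(1+Q_j)(p_j+m_jQ_j)}{B}, \tag{2}$$

with equality at $\delta_j=B/(1+Q_j)$ and $\delta_i=\delta_j(p_i/m_j)^{2/3}$ for $i\neq j$.

## III. Motivating Examples

These examples explain why our statements differ from those of [1].

**The non-convex criterion:** Take $f_i=f=\cos$, exact gradients and $x_0=0$. Since $C_\delta(0)=0$, the iterates never move and $f(x_t)-f^*=2$. So the conclusion $\mathbb Ef(x_{\rm out})-f^*\le\epsilon$ of [1, Theorem 1] cannot hold. It is evidently a misprint for $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$, the criterion used in [3].

**The strongly convex rate:** Take $f_1=f_2=x^2/2$, exact gradients and $x_0=1$. For small $\eta>0$, let

$$p=(1-\eta,\eta),\qquad\delta=(1,\eta^2),\qquad\epsilon=\eta^2 .$$

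The assumptions of Sec. IV-A hold with $L=\mu=Z=1$, $\sigma=0$ and $\zeta_i=\eta$. Since $\Phi\le2/\eta$, [1, Theorem 3] promises accuracy $\epsilon$ after $\tilde{\mathcal O}(1/\eta)$ iterations.

However, $a\le\eta^2/4$ for every stepsize. If $T<1/(4\eta^2)$, then $\Pr(k=0)\ge(1-aT)/T\ge1/(2T)$, and so $\mathbb Ef(x_{\rm out})\ge1/(4T)>\epsilon$. At least $1/(4\delta_{\min})$ iterations are needed.

**The allocation formula:** Take $p=(0.8,0.1,0.1)$. For $j=1,2,3$, the right side of (2) equals $3/B$, $3.6/B$ and $3.6/B$. The uniform allocation lies in $\mathcal S_3$ and has $\Phi=3/B$, which contradicts (2). Even the smallest of the three values is not a lower bound. For $\delta=(0.025,0.016,0.016)$ we have $B=0.057$ and

$$\Phi=\frac{0.8}{0.02}+\frac{0.2}{0.016}=52.5<\frac3B=52.63\ldots$$

The argument in [1] fixes $\delta_j$ and minimizes over the other ratios without the constraints $\delta_i\ge\delta_j$. It then discards each $\delta_j$ for which this minimizer violates the constraints. Those values of $\delta_j$ are still feasible, and the optimum can occur among them.

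## IV. Theoretical Analysis

We first state the convergence rates and compare them with [1]. We then state the optimal ratios. The proofs are in Secs. IV-F and IV-G.

### A. Regularity assumptions

We use the assumptions of [1], which are written out in [2].

- The gradient $\nabla f$ is $L$-Lipschitz.
- We have $g_t^i=\nabla f_i(x_t)+\xi_t^i$. Given the past, the $\xi_t^i$ are independent across workers and have mean zero and second moment at most $\sigma^2$.
- For all $i$ and $x$, $\|\nabla f_i(x)\|^2\le\zeta_i^2+Z^2\|\nabla f(x)\|^2$, where $Z\ge1$.
- In Theorems 2 and 3, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y$.

Let $F_0\ge f(x_0)-f^*$, $R_0\ge\|x_0-x_*\|$ and $\zeta=\max_i\zeta_i$. Define

$$\Psi=\sum_i\frac{p_i}{\delta_i},\qquad s^2=\sigma^2\sum_ip_i^2,\qquad N=\zeta\Psi+\sigma\sqrt\Psi .$$

### B. Convergence rate of D-EF-SGD

Fix any $K\ge\Psi$. The best choice is $K=\Psi$; a larger $K$ lets us meet the stepsize restrictions of [1]. Iteration counts are rounded up to a positive integer, $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides a logarithm.

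**Theorem 1 (Non-convex case).** There is a stepsize $\gamma\le1/(14LZK)$ for which $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$ with

$$T=\mathcal O\Big(\frac{s^2}{\epsilon^2}+\frac N{\epsilon^{3/2}}+\frac{ZK}\epsilon\Big)\cdot LF_0 .$$

**Theorem 2 (Convex case, $\mu=0$).** There is a stepsize $\gamma\le1/(14LZK)$ for which $\mathbb Ef(x_{\rm out})-f^*\le\epsilon$ with

$$T=\mathcal O\Big(\frac{s^2}{\epsilon^2}+\frac{\sqrt L\,N}{\epsilon^{3/2}}+\frac{LZK}\epsilon\Big)\cdot R_0^2 .$$

**Theorem 3 (Strongly convex case, $\mu>0$).** There is a stepsize $\gamma\le1/(14LZK)$ for which $\mathbb Ef(x_{\rm out})-f^*\le\epsilon$ with

$$T=\tilde{\mathcal O}\Big(\frac{s^2}{\mu\epsilon}+\frac{\sqrt L\,N}{\mu\sqrt\epsilon}+\frac{LZK}\mu+\frac1{\delta_{\min}}\Big).$$

### C. Analysis of the convergence rate

The stepsize restrictions in [1] are $\gamma\le1/(4LZ\Gamma)$ in the non-convex case and $\gamma\le1/(14LZ\Gamma)$ otherwise, where

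$$\Gamma=\Big(\frac n{\delta_{\min}}\sum_i\frac{p_i^2}{\delta_i}\Big)^{1/2}.$$

Apart from the term $1/\delta_{\min}$, the rates in [1] are those above with $K$ replaced by $\sqrt n\,\Phi$ and $N$ replaced by $\sqrt n\,(\zeta\Phi+s/\sqrt{\delta_{\min}})$. We have

$$\Psi\le\Phi\le\Gamma\le\sqrt n\,\Phi,\qquad N\le\zeta\Phi+\frac{\sqrt n\,s}{\sqrt{\delta_{\min}}}.$$

The first chain uses $\delta_i\ge\delta_{\min}$ and compares the $\ell_1$ and $\ell_2$ norms of $(p_i/\sqrt{\delta_i})_i$. The second bound uses $\Psi\le1/\delta_{\min}$ and $n\sum_ip_i^2\ge1$. Thus $K=\Gamma$ recovers both the stepsize restrictions and the rates of [1].

It remains to consider the term $1/\delta_{\min}$. Since $\Phi\ge\delta_{\min}^{-1/2}$, it is dominated by the printed term $\sqrt{nL}\,\zeta\Phi/(\mu\sqrt\epsilon)$ whenever $\epsilon\le nL\zeta^2\delta_{\min}/\mu^2$. As [1] assumes $\zeta>0$, its Theorem 3 follows verbatim for all sufficiently small $\epsilon$. By Sec. III, the term cannot be dropped for every $\epsilon$.

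### D. The optimal compression ratios

Fix $j$. For a threshold $\tau>0$, put $q_j=\tau$ and $q_i=\max\{p_i,\tau\}$ for $i\ne j$. Define

$$\delta_i^\tau=B\,\frac{q_i^{2/3}}{\sum_lq_l^{2/3}},\qquad h(\tau)=\sum_i\big(2p_iq_i^{-1/3}-q_i^{2/3}\big).$$

Then $\delta^\tau\in\mathcal S_j$. The allocation proposed in [1] is the one with $\tau=m_j$.

**Theorem 4 (Optimal ratios).** The function $h$ has a unique zero $\tau_j$, and $\tau_j>m_j$.

(a) The allocation $\delta^{\tau_j}$ is the unique minimizer of $\Phi$ on $\mathcal S_j$. For $j=n$, it is the unique minimizer among all allocations.

(b) Inequality (2) holds for every $\delta\in\mathcal S_j$ with $\delta_j\le B/(1+Q_j)$, with equality at $\delta^{m_j}$. It holds on all of $\mathcal S_j$ if and only if the weights $p_i$, $i\ne j$, are all equal.

### E. Consequences for DAGC

To minimize $\Phi$, take $j=n$ and solve the monotone equation $h(\tau)=0$. For this $j$ we have $h(p_1)=(2-np_1)p_1^{-1/3}$. Hence uniform compression minimizes $\Phi$ exactly when $p_1\le2/n$.

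The sharper rates lead to an easier problem. With $K=\Psi$, the bounds of Theorems 1 and 2 depend on the ratios only through $\Psi$. So does that of Theorem 3, apart from its last term. By Cauchy–Schwarz,

$$\Psi\ge\frac1B\Big(\sum_i\sqrt{p_i}\Big)^2,\qquad\text{with equality exactly when }\delta_i\propto\sqrt{p_i}.$$

This supports the advice of [1] that larger workers should transmit more. Both rules optimize upper bounds, and we make no claim about their empirical performance.

### F. Proof of Theorems 1, 2, 3

Put $e_t=\sum_ip_ie_t^i$ and $g_t=\sum_ip_ig_t^i$. By (1), the usual virtual iterate $y_t=x_t-\gamma e_t$ [4], [5] satisfies

$$y_0=x_0,\qquad y_{t+1}=y_t-\gamma g_t .$$

From now on, $x,y,e,e^i$ denote the values at the random time $k$. For a random vector $u$, write $|u|=(\mathbb E\|u\|^2)^{1/2}$, and set $G=|\nabla f(x)|$. The gradients grow at most linearly, so all second moments below are finite by induction on $t$.

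Let $u_t\ge0$ be determined by the run, with $u_0$ deterministic. Since $(1-a)w_{t+1}=w_t$, shifting the summation index gives

$$(1-a)\,\mathbb Eu_k\le\mathbb Eu_{k+1}+\frac{u_0}W. \tag{3}$$

We use (3) twice.

**Lemma 1 (Error).** $|e|\le3(Z\Psi G+N)$.

*Proof.* Fix $i$, and let $H_i=|\nabla f_i(x)|$ and $M=|e^i|+H_i$. Apply (3) to $u_t=\|e_t^i\|^2$. The compressor bound and the zero mean of the noise give

$$(1-a)|e^i|^2\le(1-\delta_i)\big(|e^i+\nabla f_i(x)|^2+\sigma^2\big)\le(1-\delta_i)(M^2+\sigma^2).$$

Since $a\le\delta_i/4$, we have $(1-\delta_i)/(1-a)\le1-\frac34\delta_i$. Also $|e^i|^2=(M-H_i)^2\ge M^2-2H_iM$. Therefore

$$\tfrac34\delta_iM^2\le2H_iM+\sigma^2,\qquad\text{and so}\qquad|e^i|\le M\le\frac{3H_i}{\delta_i}+\frac{3\sigma}{\sqrt{\delta_i}} .$$

Now use $|e|\le\sum_ip_i|e^i|$, together with $H_i\le\zeta+ZG$ and Jensen's inequality $\sum_ip_i/\sqrt{\delta_i}\le\sqrt\Psi$. ∎

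The function classes differ only in the choice of a potential $V$ and an accuracy measure $D$:

| Case | $V(z)$ | $D(z)$ |
|---|---|---|
| Theorem 1 | $(f(z)-f^*)/L$ | $\lVert\nabla f(z)\rVert^2/L$ |
| Theorems 2, 3 | $\frac12\lVert z-x_*\rVert^2$ | $f(z)-f^*$ |

In both rows $V\ge0$, the gradient $\nabla V$ is $1$-Lipschitz, and

$$\langle\nabla V,\nabla f\rangle\ge D+\mu V,\qquad\mu V(z')\le2\mu V(z)+L\|z-z'\|^2,\qquad\|\nabla f\|^2\le2LD. \tag{4}$$

In the first row these are immediate, because $\mu=0$. In the second row, the first inequality is $\mu$-convexity between $z$ and $x_*$. The second follows from $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ and $\mu\le L$. The third follows from $f^*\le f(z-\nabla f(z)/L)\le f(z)-\|\nabla f(z)\|^2/(2L)$.

**Lemma 2 (Descent).** If $\gamma\le1/(14LZ\Psi)$, then

$$\frac17\,\mathbb ED(x)\le\frac{V(x_0)}{\gamma W}+\frac{\gamma s^2}2+27L\gamma^2N^2. \tag{5}$$

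*Proof.* Given the past, $g_t$ has mean $\nabla f(x_t)$ and variance at most $s^2$. Smoothness of $V$ therefore gives

$$\mathbb EV(y_{k+1})\le\mathbb EV(y)-\gamma\,\mathbb E\langle\nabla V(y),\nabla f(x)\rangle+\frac{\gamma^2}2(G^2+s^2).$$

Apply (3) to $u_t=V(y_t)$, divide by $\gamma$, and use $a\le\mu\gamma/2$:

$$\mathbb E\Big[\langle\nabla V(y),\nabla f(x)\rangle-\frac\mu2V(y)\Big]\le\frac{V(x_0)}{\gamma W}+\frac\gamma2(G^2+s^2).$$

Since $x-y=\gamma e$, replacing $\nabla V(y)$ by $\nabla V(x)$ changes the left side by at most $\gamma|e|G$. By the first two inequalities in (4), the left side is thus at least

$$\mathbb ED(x)-\gamma|e|G-\frac L2\gamma^2|e|^2\ \ge\ \mathbb ED(x)-\frac{G^2}{4L}-\frac32L\gamma^2|e|^2 .$$

Lemma 1 gives $|e|^2\le18(Z^2\Psi^2G^2+N^2)$. Hence $\mathbb ED(x)$ is at most the right side of (5) plus

$$\Big(\frac14+\frac{\gamma L}2+27(\gamma LZ\Psi)^2\Big)\frac{G^2}L\le\Big(\frac14+\frac1{28}+\frac{27}{196}\Big)\,2\,\mathbb ED(x)\le\frac67\,\mathbb ED(x).$$

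Here we used $Z\Psi\ge1$ and the last inequality in (4). Rearranging proves (5). ∎

To finish, fix a target $\varepsilon>0$ for $\mathbb ED(x)$ and choose $\gamma$ by

$$\frac1\gamma=14LZK+\frac{11s^2}\varepsilon+24N\sqrt{\frac L\varepsilon}. \tag{6}$$

Each of the last two terms of (5) is then at most $\varepsilon/21$. So $\mathbb ED(x)\le\varepsilon$ as soon as

$$W\ge A:=\frac{21V(x_0)}{\gamma\varepsilon}.$$

If $\mu=0$, then $W=T$, and $T\ge A$ suffices. Substituting (6) gives Theorem 1 with $\varepsilon=\epsilon/L$ and $V(x_0)\le F_0/L$. It gives Theorem 2 with $\varepsilon=\epsilon$ and $V(x_0)\le R_0^2/2$.

If $\mu>0$, then $W\ge w_{T-1}\ge\exp(a(T-1))$, so it suffices that

$$T\ge1+\Big(\frac2{\mu\gamma}+\frac4{\delta_{\min}}\Big)\log(1+A).$$

Substituting (6) with $\varepsilon=\epsilon$ gives Theorem 3. ∎

*Remark.* Stich [3] assumes only the averaged bound $\frac1n\sum_i\|\nabla f_i\|^2\le\zeta^2+Z^2\|\nabla f\|^2$. In that setting, Cauchy–Schwarz gives $\sum_ip_iH_i/\delta_i\le\Gamma(\zeta+ZG)$ at the end of Lemma 1. The proof then goes through with $\zeta\Gamma$ and $Z\Gamma$ in place of $\zeta\Psi$ and $Z\Psi$, which is still enough for the comparison in Sec. IV-C.

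### G. Proof of Theorem 4

Each summand of $h$ is strictly decreasing in $q_i$, and $q_j=\tau$. So $h$ is continuous and strictly decreasing, and it tends to $-\infty$. Since $Q_j\ge1$,

$$h(m_j)=2p_jm_j^{-1/3}+m_j^{2/3}(Q_j-1)>0 .$$

Hence $h$ has a unique zero $\tau_j$, and $\tau_j>m_j$.

Now take any $\tau>0$ and $\delta\in\mathcal S_j$, and put

$$\alpha_i=q_i^{2/3},\qquad\beta_i=p_iq_i^{-1/3},\qquad v_i=\frac{\delta_i}{\delta_i^\tau},\qquad v=\frac{\delta_{\min}}{\delta_j^\tau},\qquad\kappa=\frac{\sum_i\alpha_i}{B\tau^{1/3}}.$$

Then $\Phi(\delta)=\kappa\sum_i\beta_i/\sqrt{v_iv}$ and $\Phi(\delta^\tau)=\kappa\sum_i\beta_i$. The budget constraint reads $\sum_i\alpha_iv_i=\sum_i\alpha_i$. By AM–GM,

$$\frac2{\sqrt{v_iv}}+v_i+v\ge4,$$

with equality only if $v_i=v=1$. Multiply by $\beta_i$, sum, and use the budget constraint:

$$\frac2\kappa\big(\Phi(\delta)-\Phi(\delta^\tau)\big)\ge\sum_i\beta_i(2-v_i-v)=(1-v)\,h(\tau)+\sum_i(\alpha_i-\beta_i)(v_i-v). \tag{7}$$

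The inequality is strict unless $\delta=\delta^\tau$. Every term of the last sum is nonnegative:

- If $q_i=p_i$, then $\alpha_i=\beta_i$.
- If $q_i>p_i$, then $\alpha_i>\beta_i$ and $q_i=\tau$, so $v_i\ge v$.
- If $q_i<p_i$, then $i=j$, and $v_j=v$ because $\delta\in\mathcal S_j$.

For (a), set $\tau=\tau_j$ in (7). The condition $\delta\in\mathcal S_j$ was used only in the third item. That item does not arise for $j=n$, because $\tau_n>m_n\ge p_n$. So for $j=n$ the conclusion holds for all allocations.

For (b), set $\tau=m_j$. Then $\delta_j^\tau=B/(1+Q_j)$, and $\Phi(\delta^\tau)$ is the right side of (2). Since $h(m_j)>0$, inequality (7) proves (2) whenever $v\le1$, which is the stated range.

Finally, by (a), inequality (2) holds throughout $\mathcal S_j$ exactly when $\delta^{m_j}=\delta^{\tau_j}$. For $i\ne j$ we have $\delta_i^\tau/\delta_j^\tau=\max\{p_i/\tau,1\}^{2/3}$. Since $\tau_j>m_j$, the two allocations agree exactly when $p_i=m_j$ for all $i\ne j$. ∎

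## V. Related Works

**Data-aware compression:** The problem, the function $\Phi$ and the exponent $2/3$ are due to Lu et al. [1]. The extended version [2] keeps the same three rates and the two-stage treatment of the allocation problem, and adds absolute compressors. We know of no earlier correction of (2).

**Analyses of error feedback:** The virtual iterate comes from perturbed iterate analysis [6] and was applied to compression in [5]. Stich and Karimireddy [4] treat a single compressing worker by unrolling the error recursion. We borrow their separation of the noise from the mean gradient, as well as the elementary estimates in their convex descent lemma. Stich [3] treats heterogeneous workers with a common ratio using Lyapunov functions. His analysis is the closest predecessor of both [1] and this paper. Here, (3) and one quadratic inequality replace both the unrolling and the Lyapunov functions.

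Berg Thomsen et al. [7] obtain tight rates for distributed error feedback with exact gradients and strongly convex local objectives that share a minimizer. That setting does not cover Theorems 1–3. Triangle inequalities for unsquared error norms appear, for example, in [8]. Replacing a quadratic mean by an arithmetic mean has a precedent in [9], for the smoothness constants of EF21.

**Classical tools:** Random output times are standard in stochastic optimization [10]. Conditions such as (4) on a general potential go back to the pseudogradient framework of Polyak and Tsypkin [11]. Closing two norm estimates against each other is a small-gain argument, used for distributed optimization in [12]. The threshold in Theorem 4 has the familiar water-filling form, and the square-root rule is the same calculation as Neyman allocation [13].

## VI. Conclusion

At its random output time, D-EF-SGD with unequal ratios can be analyzed with one error estimate and one descent estimate. They give the convergence theorems behind DAGC, with the necessary repairs and with $\sum_ip_i/\delta_i$ in place of $\sqrt n\,\Phi$. One further inequality shows that $\Phi$ is minimized by $\delta_i\propto\max\{p_i,\tau_n\}^{2/3}$. The sharper quantity $\Psi$ is minimized by $\delta_i\propto\sqrt{p_i}$.
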